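\documentclass[12pt]{article}
\usepackage{latexsym, amsfonts, amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exam}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\def\convd{\stackrel{\cal D}{\rightarrow}}
\def\ex{{\rm E\,}}
\def\Var{{\rm Var\,}}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\w{\mathbf w}

\begin{document}

\title{Bivariate Uniform Deconvolution by Reduction Modulo One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bene\v{s}ov\'a, Van Es and Tegelaar on the bias, variance and asymptotic normality of their density estimator for bivariate uniform deconvolution. An observation reduced modulo one is uniformly distributed and independent of the signal. After this reduction each double series in the estimator is a single term, whose conditional expectation given the signal is an ordinary kernel. No global conditions on the density are needed. We also correct the bandwidth condition in the original statement, and show by two examples that the correction is necessary.
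\end{abstract}

\section{Introduction}

In univariate {\em uniform deconvolution} one observes independent copies of $X=Y+Z$, where $Y$ has an unknown density $f$, and $Z$ is uniform on $[0,1)$ and independent of $Y$. Since the characteristic function of $Z$ has zeros, plain Fourier inversion fails. One can instead recover $f$ by summing integer translates of the derivative of the density $g$ of $X$, either to the left or to the right. Groeneboom and Jongbloed (2003) study a kernel estimator based on the first of these {\em inversion formulas}, and Van Es (2011) combines the two with estimated weights. For later work on estimators of this type see Belomestny and Goldenshluger (2021) and Bonnet, Lacour, Picard and Rivoirard (2022).

\bigskip

In the {\em bivariate} problem the observations $X_1,\ldots,X_n$ are independent copies of $X=Y+Z$, where $Y=(Y_1,Y_2)$ has density $f$ on $\R^2$, and $Z$ is uniform on $[0,1)^2$ and independent of $Y$. Bene\v{s}ov\'a, Van Es and Tegelaar (2011), referred to below as BET, obtain four estimators of $f$, one for each quadrant. Their main result, Theorem 4.1, gives the bias, the variance and the limit distribution of a combination of the four with estimated optimal weights. It rests on their Theorem 3.1 for fixed weights.

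The proof in BET, like that in Van Es (2011), works with $g$. The series that define the estimators are integrated against $g$ term by term, derivatives are moved onto $g$, and the resulting series are telescoped under the integral sign. Bonnet et al.\ (2022, Lemma 1) compute the univariate mean without differentiating $g$, by telescoping first and integrating by parts afterwards.

\bigskip

Our proof does not use $g$. We reduce $X$ modulo $\Z^2$ to a point $T$ that is independent of $Y$. The estimators then depend only on $T$ and on the quadrant at $T$ that contains $Y$, that is, on {\em quadrant censored data}. The series disappear before any expectation is taken, so nothing has to be telescoped, interchanged or integrated by parts. The mean follows by conditioning on $Y$ and the variance by conditioning on $T$.

The ingredients have precedents. For univariate distributions on $[0,1]$ the equivalence with current status data is Exercise 2 on p.~61 of Groeneboom and Wellner (1992). Groeneboom and Jongbloed (2025, Section 2) use the fractional part of $X$ to relate larger bounded supports to interval censoring. BET note the passage from quadrant censoring to deconvolution for densities on the unit square, but do not use it in their proofs. The independence of $T$ and $Y$ is the principle of dithered quantization, see Schuchman (1964). Van Es (2011, proof of Lemma 4.2) uses it to show that the law of the difference of his two estimators is the same at every point. The conditional expectation (\ref{cond}) below is the analogue of a property of Fourier deconvolution kernels, see Stefanski and Carroll (1990). Finally, we handle random weights by the Cauchy--Schwarz inequality and a fourth moment bound, as Van Es (2011) and BET do, although their auxiliary difference statistics are not needed.

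\bigskip

The purpose of this paper is to derive the whole theorem from this reduction, which is stated in Section \ref{reduction}. Sections \ref{fixed} and \ref{estimated} give the results for fixed and for estimated weights. One correction is unavoidable. BET state asymptotic normality under $nh\to\infty$, where $h$ is the bandwidth, and in that form the claim is false. We prove it under $nh^2\to\infty$, which Section \ref{examples} shows to be necessary. The proofs are in Section \ref{proofs} and use no result from the papers above. All references to statements in BET and Van Es (2011) are to the arXiv versions.

\section{Reduction to quadrant censoring}\label{reduction}

Fix $x=(x_1,x_2)$. We index quadrants by pairs of signs $a=(a_1,a_2)\in\{-,+\}^2$, and read a sign as $\pm1$ in products. Put $J^-(s)=(-\infty,s]$ and $J^+(s)=(s,\infty)$, and define
$$
F^a(s_1,s_2)=P\big(Y\in J^{a_1}(s_1)\times J^{a_2}(s_2)\big),\qquad
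L^a=\Z^2\cap\big(J^{a_1}(0)\times J^{a_2}(0)\big).
$$
The functions $F^a$ are continuous because $Y$ has a density. The four sets $L^a$ partition $\Z^2$.

There is a unique decomposition
$$
X=T+N,\qquad T\in Q:=x+[-\tfrac12,\tfrac12)^2,\qquad N\in\Z^2 .
$$
Let $\Delta=(\Delta_1,\Delta_2)$ be the pair of signs for which $N\in L^\Delta$.

\begin{lem}\label{fold}
The point $T$ is uniform on $Q$ and independent of $Y$, and $\Delta_j=-$ if and only if $Y_j\le T_j$. If $0<h<\frac12$ and $\phi$ is a bounded measurable function vanishing outside $[-1,1]^2$, then
\begin{align}
\sum_{i\in L^a}\phi\Big(\frac{x+i-X}{h}\Big)&=\phi\Big(\frac{x-T}{h}\Big)I_{\{\Delta=a\}},\label{oneterm}\\
\ex\Big[\phi\Big(\frac{x-T}{h}\Big)I_{\{\Delta=a\}}\Big]&=h^2\int\phi(z)F^a(x-hz)\,dz.\label{moment}
\end{align}
\end{lem}

\section{Estimation of the density with fixed weights}\label{fixed}

We use the same kernels as BET.

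\medskip

\noindent{\bf Condition $W$}

{\em We have $\w(z)=w_1(z_1)w_2(z_2)$, where $w_1$ and $w_2$ are symmetric, continuously differentiable probability densities on $\R$ that vanish outside $[-1,1]$.}

\medskip

Write $K(z)=w_1'(z_1)w_2'(z_2)$. A {\em weight vector} is a vector $t=(t_a)\in\R^4$ with $\sum_at_a=1$. The four estimators of BET and their combinations are
\begin{equation}\label{def}
f_{nh}^a(x)=\frac{a_1a_2}{nh^4}\sum_{k=1}^n\sum_{i\in L^a}K\Big(\frac{x+i-X_k}{h}\Big),
\qquad
f_{nh}^{(t)}(x)=\sum_a t_af_{nh}^a(x).
\end{equation}
All limits are taken as $n\to\infty$ and $h=h_n\to0$, and we assume $h<\frac12$ throughout. Define
$$
m_h=\int\w(z)f(x-hz)\,dz,\qquad B(t)=\sum_at_a^2F^a(x),
$$
$$
\sigma_t^2=B(t)\int K(z)^2dz=B(t)\int_{-1}^1w_1'(u)^2du\int_{-1}^1w_2'(u)^2du .
$$

\begin{thm}\label{thmfixed}
Let Condition $W$ hold, let $f$ be any density and let $t$ be a weight vector. Then
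\begin{equation}\label{meanvar}
\ex f_{nh}^{(t)}(x)=m_h,\qquad \Var f_{nh}^{(t)}(x)=\frac{\sigma_t^2}{nh^6}+o\Big(\frac1{nh^6}\Big).
\end{equation}
If $f$ is twice continuously differentiable near $x$, then
\begin{equation}\label{taylor}
m_h=f(x)+\frac12h^2\sum_{j=1}^2\frac{\partial^2f}{\partial x_j^2}(x)\int u^2w_j(u)\,du+o(h^2).
\end{equation}
If $nh^2\to\infty$ or $\sigma_t=0$, then $\sqrt n\,h^3\big(f_{nh}^{(t)}(x)-m_h\big)\convd N(0,\sigma_t^2)$.
\end{thm}

To describe the optimal weights put
$$
P_a=\prod_{b\ne a}F^b(x),\qquad A=\Big(\sum_aP_a\Big)^{-1},\qquad C=\prod_aF^a(x).
$$
We assume $\sum_aP_a>0$ whenever $A$ is used. This holds at interior points of the support of $f$, where all four $F^a(x)$ are positive.

\begin{lem}\label{opt}
The weights $\bar t_a=AP_a$ minimize $B$ over all weight vectors, and $B(\bar t)=AC$.
\end{lem}

\noindent{\bf Proof}

Since $F^a(x)\bar t_a=AC$ for every $a$, expanding the square gives
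$\sum_aF^a(x)(t_a-\bar t_a)^2=B(t)-AC$ for every weight vector $t$. \hfill$\Box$

\section{The estimator with estimated weights}\label{estimated}

Let $\hat t_n=(\hat t_{na})$ be a random weight vector, which may depend on the sample in any way, and let $t$ be a fixed one. Consider the following conditions, each for all four $a$:
\begin{align}
\ex(\hat t_{na}-t_a)^2&=o(nh^{10}),\label{c1}\\
\ex(\hat t_{na}-t_a)^4&=o(1),\label{c2}\\
\ex(\hat t_{na}-t_a)^2&=o(1).\label{c3}
\end{align}
The main theorem of BET is the case $t=\bar t$ of the next result. In that case $\sigma_t^2=AC\int K(z)^2dz$ by Lemma \ref{opt}.

\begin{thm}\label{main}
Let Condition $W$ hold and let $f$ be any density.
\begin{enumerate}
\item[(i)] If (\ref{c1}) holds and $f$ is twice continuously differentiable near $x$, then
$$
\ex f_{nh}^{(\hat t_n)}(x)=f(x)+\frac12h^2\sum_{j=1}^2\frac{\partial^2f}{\partial x_j^2}(x)\int u^2w_j(u)\,du+o(h^2).
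$$
\item[(ii)] If (\ref{c2}) holds, and either (\ref{c1}) holds or $\liminf nh^2>0$, then
$$
\Var f_{nh}^{(\hat t_n)}(x)=\frac{\sigma_t^2}{nh^6}+o\Big(\frac1{nh^6}\Big).
$$
\item[(iii)] If (\ref{c3}) holds, and either $nh^2\to\infty$ or $\sigma_t=0$, then
$$
\sqrt n\,h^3\Big(f_{nh}^{(\hat t_n)}(x)-\ex f_{nh}^{(\hat t_n)}(x)\Big)\convd N(0,\sigma_t^2).
$$
\end{enumerate}
\end{thm}

The reduction also covers the specific weights proposed by BET, although these are not needed for Theorem \ref{main}. They are built from
$$
F_{nh}^a(x)=\frac1{nh^2}\sum_{k=1}^n\sum_{i\in L^a}\w\Big(\frac{x+i-X_k}{h}\Big).
$$
Lemma \ref{fold} with $\phi=\w$ and $\phi=\w^2$ gives
\begin{equation}\label{Fmom}
\ex F_{nh}^a(x)=\int\w(z)F^a(x-hz)\,dz,\qquad nh^2\,\Var F_{nh}^a(x)\to F^a(x)\int\w(z)^2dz .
\end{equation}
If $F^a$ is twice continuously differentiable near $x$, this mean has the expansion (\ref{taylor}) with $F^a$ in place of $f$. This recovers Theorem 4.2 of BET. Now take $\tilde h=cn^{-1/6}$ with $c>0$, and $\epsilon_n\in(0,1)$ with $\epsilon_n\to0$. Define
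\begin{equation}\label{plug}
\tilde F^a=\min\big(\max(F_{n\tilde h}^a(x),\epsilon_n),1\big),\qquad
\hat t_{na}=\frac{1/\tilde F^a}{\sum_b1/\tilde F^b}.
\end{equation}

\begin{lem}\label{check}
Suppose that all $F^a(x)$ are positive. Then the weights (\ref{plug}) satisfy (\ref{c2}) and (\ref{c3}) with $t=\bar t$. They also satisfy (\ref{c1}) if the $F^a$ are twice continuously differentiable near $x$ and $nh^6\to\infty$.
\end{lem}

\begin{rem}{\rm
BET assume that $f$ is bounded and vanishes at infinity. Neither assumption is needed. They state all three conclusions under $nh\to\infty$, introducing (\ref{c1}), (\ref{c2}) and (\ref{c3}) in turn. If these hypotheses are read cumulatively, (i) and (ii) contain their bias and variance statements as printed. If (\ref{c2}) is read on its own, the variance statement needs $\liminf nh^2>0$, by Example \ref{exvar}. On either reading a nondegenerate normal limit needs $nh^2\to\infty$, by Example \ref{exclt}. The correction is harmless in practice, since $\sigma_t^2/(nh^6)$ with $\sigma_t>0$ tends to zero only if $nh^6\to\infty$.}
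\end{rem}

\begin{rem}{\rm
The proofs apply in dimension $d$, with $2^d$ orthants and $K(z)=\prod_jw_j'(z_j)$. The factor $a_1a_2h^{-4}$ becomes $\prod_j(-a_jh^{-2})$, and $nh^2$, $nh^6$ and $nh^{10}$ in the two theorems become $nh^d$, $nh^{3d}$ and $nh^{3d+4}$.}
\end{rem}

\section{Examples with small bandwidths}\label{examples}

Let $E_n$ be the event that at least one of the $n$ reduced observations lies in $x+[-h,h]^2$. By Lemma \ref{fold} we have $P(E_n^c)=(1-4h^2)^n$, and on $E_n^c$ all four estimators $f_{nh}^a(x)$ are zero. Both examples apply to $h=n^{-2/3}$, for which $nh\to\infty$.

\begin{exam}\label{exclt}{\rm
Suppose that $nh^2$ is bounded along a subsequence. Along it $P(E_n^c)$ is bounded away from zero. Whatever the weights, the standardized estimator then has an atom whose mass is bounded away from zero. Weak convergence to a continuous distribution function is uniform, so no nondegenerate normal limit exists. This is so even for $\hat t_n=\bar t$, which satisfies (\ref{c1})--(\ref{c3}) with $t=\bar t$.}
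\end{exam}

\begin{exam}\label{exvar}{\rm
Suppose that all $F^a(x)$ are positive and that $nh^2\to0$ along a subsequence. Along it let $\hat t_n$ put weight one on $(-,-)$ when $E_n$ occurs. In all other cases let $\hat t_n=\bar t$. Since $P(E_n)\le4nh^2$, condition (\ref{c2}) holds with $t=\bar t$. But along the subsequence $f_{nh}^{(\hat t_n)}(x)=f_{nh}^{--}(x)$ identically. By (\ref{meanvar}) its variance has the factor $F^{--}(x)$, which is strictly larger than $AC=\bar t_{--}F^{--}(x)$.}
\end{exam}

\section{Proofs}\label{proofs}

\subsection{Proof of Lemma \ref{fold}}

Given $Y=y$, the point $X$ is uniform on $y+[0,1)^2$. Reduction modulo $\Z^2$ cuts this square into at most four rectangles and translates them onto a partition of $Q$. So $T$ is uniform on $Q$ whatever the value of $y$, and hence independent of $Y$. The integer $N_j=Y_j-T_j+Z_j$ equals $\lceil Y_j-T_j\rceil$, because $0\le Z_j<1$. Thus $N_j\le0$ if and only if $Y_j\le T_j$.

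A term on the left of (\ref{oneterm}) can be nonzero only if $X-i\in x+[-h,h]^2\subset Q$, which forces $i=N$. This proves (\ref{oneterm}). By independence $P(\Delta=a\mid T)=F^a(T)$, and integrating over $T$ gives (\ref{moment}). \hfill$\Box$

\subsection{Proof of Theorem \ref{thmfixed}}

By (\ref{oneterm}), $f_{nh}^{(t)}(x)$ is the average of $n$ independent copies of $U=\sum_at_aU^a$, where
$$
U^a=\frac{a_1a_2}{h^4}K\Big(\frac{x-T}h\Big)I_{\{\Delta=a\}}
=\prod_{j=1}^2\Big[-\frac{a_j}{h^2}\,w_j'\Big(\frac{x_j-T_j}h\Big)I_{\{\Delta_j=a_j\}}\Big].
$$
Given $Y=y$, the $j$th factor is a function of $T_j$ alone, so the two factors are independent. According as $a_j=-$ or $a_j=+$, the $j$th factor has conditional mean
$$
\frac1{h^2}\int_{y_j}^\infty w_j'\Big(\frac{x_j-s}h\Big)ds
\qquad\mbox{or}\qquad
-\frac1{h^2}\int_{-\infty}^{y_j}w_j'\Big(\frac{x_j-s}h\Big)ds ,
$$
since the integrand vanishes outside the range of $T_j$. Both expressions equal $h^{-1}w_j((x_j-y_j)/h)$. Therefore
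\begin{equation}\label{cond}
\ex(U^a\mid Y)=\frac1{h^2}\,\w\Big(\frac{x-Y}h\Big),
\end{equation}
and $\ex U=m_h$. For (\ref{taylor}), expand $f(x-hz)$ to second order, uniformly in $z\in[-1,1]^2$. The terms in $z_1$, $z_2$ and $z_1z_2$ integrate to zero against $\w$ by symmetry.

At most one of the $U^a$ is nonzero. So (\ref{moment}) with $\phi=K^2$ and the continuity of $F^a$ give
$$
h^6\,\ex U^2=\sum_at_a^2\int K(z)^2F^a(x-hz)\,dz\to\sigma_t^2 .
$$
By (\ref{cond}) we have $0\le h^3m_h\le h\sup\w\to0$. Hence $h^6\,\Var U\to\sigma_t^2$, which completes (\ref{meanvar}).

Finally, $\xi^{(t)}:=\sqrt n\,h^3(f_{nh}^{(t)}(x)-m_h)$ has variance tending to $\sigma_t^2$. It is a sum of $n$ i.i.d.\ centred terms, each at most $\beta_n\max_a|t_a|$ in absolute value, where
$$
\beta_n=\frac{2\sup|K|}{\sqrt{nh^2}} .
$$
If $\sigma_t=0$ then $\xi^{(t)}\to0$ in $L^2$. If $\sigma_t>0$ and $nh^2\to\infty$ then $\beta_n\to0$, so Lindeberg's condition holds trivially. In both cases $\xi^{(t)}\convd N(0,\sigma_t^2)$. \hfill$\Box$

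\subsection{Proof of Theorem \ref{main}}

Let $\xi^a=\sqrt n\,h^3(f_{nh}^a(x)-m_h)$, which is $\xi^{(t)}$ with all weight on $a$. Write $\|\cdot\|_p$ for the $L^p$ norm and put $\delta_p=\sum_a\|\hat t_{na}-t_a\|_p$. Since weights sum to one,
$$
\sqrt n\,h^3\big(f_{nh}^{(\hat t_n)}(x)-m_h\big)=\xi^{(t)}+R,\qquad R=\sum_a(\hat t_{na}-t_a)\,\xi^a .
$$
By (\ref{meanvar}) we have $\|\xi^a\|_2=O(1)$, so $\|R\|_1=O(\delta_2)$ by the Cauchy--Schwarz inequality.

Under (\ref{c1}) we have $\delta_2=o(\sqrt n\,h^5)$. Hence $\ex f_{nh}^{(\hat t_n)}(x)-m_h=\ex R/(\sqrt n\,h^3)=o(h^2)$, and (i) follows from (\ref{taylor}).

Under (\ref{c3}) we have $R-\ex R\to0$ in $L^1$, and (iii) follows from Theorem \ref{thmfixed} and Slutsky's lemma.

For (ii) it suffices to show $\|R\|_2\to0$, since the standard deviations of $\xi^{(t)}+R$ and $\xi^{(t)}$ differ by at most $\|R\|_2$. Each $\xi^a$ is a sum of $n$ independent copies of a centred variable $\eta$ with $|\eta|\le\beta_n$ and $n\,\ex\eta^2=O(1)$. Thus
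$$
\ex(\xi^a)^4=n\,\ex\eta^4+3n(n-1)(\ex\eta^2)^2=O(\beta_n^2+1).
$$
If $nh^2$ is bounded away from zero then $\beta_n$ is bounded, and (\ref{c2}) gives $\|R\|_2\le\delta_4\max_a\|\xi^a\|_4\to0$. Otherwise (\ref{c1}) is assumed. The argument just given still covers the indices with $nh^2\ge1$. Along the remaining indices the bound $|\xi^a|\le n\beta_n$ gives $\|R\|_2\le n\beta_n\delta_2=o(nh^4)=o(1)$. \hfill$\Box$

\subsection{Proof of Lemma \ref{check}}

The map $\tau(u)=\big(u_a^{-1}/\sum_bu_b^{-1}\big)_a$ is bounded on $(0,\infty)^4$ and differentiable at $v=(F^a(x))_a$, and $\tau(v)=\bar t$. So there is a constant $M$ with $|\tau(u)-\bar t|\le M|u-v|$ for all $u\in(0,\infty)^4$. For large $n$ each $F^a(x)$ lies in $[\epsilon_n,1]$, so truncation does not increase the error. Hence
$$
\ex|\hat t_n-\bar t|^2\le M^2\sum_a\ex\big(F_{n\tilde h}^a(x)-F^a(x)\big)^2 .
$$
By (\ref{Fmom}) the right side tends to zero. This gives (\ref{c3}), and also (\ref{c2}) because the weights are bounded. If the $F^a$ are twice continuously differentiable near $x$, the right side is $O(\tilde h^4+1/(n\tilde h^2))=O(n^{-2/3})$. This is $o(nh^{10})$ when $nh^6\to\infty$. \hfill$\Box$

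\end{document}
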